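\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\title{\bf Screening with advertisements, without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller supplies a good and may attach advertisements, for which a third party pays a constant $k$. \citet{P26} gives necessary conditions for the optimality of the Good-Only, Single-Bundle and Ad-Tiered Posted Prices. Under the McAfee--McMillan condition, adding orthant inequalities makes them sufficient. The original proofs rest on a characterization derived from strong duality for optimal transport. We give an elementary proof that treats the three mechanisms together. Necessity follows by adding one option to the menu. Sufficiency follows by bounding a rival mechanism's utility from below by its values on the edges of the type space. We make explicit three tacit conventions, concerning boundary ties, positivity of the density and the rent of the lowest type, and show that the statements fail without them.
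\end{abstract}

\section{Introduction}

A streaming service can sell an ad-free plan, a plan with advertisements, or both. It could also offer lotteries or many different advertising loads. When subscribers differ privately in their taste for the service and in their dislike of advertisements, it is not obvious when a short price list is best. The main result of \citet{P26} is a near-characterization of when each of the three short lists is optimal. This paper gives a simpler proof of it. An example shows the kind of argument we use.

\begin{example}
Let the value $x_1$ of the service and the value $x_2$ of advertisements be uniform on $[0,1]\times[-1,0]$. The seller offers only the ad-free plan, at price $1/2$, and advertisers would pay $k>0$. Add a plan with advertisements at price $(1-k)/2$. A positive mass of types takes it. Each now yields $(1+k)/2$, having yielded at most $1/2$ before. So the original menu was not optimal.
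\end{example}

Every necessary condition in the near-characterization says that some single new option is unprofitable. For sufficiency, we write revenue as the integral of the buyer's utility against a signed measure $\mu$. Under the hypotheses, the positive part of $\mu$ among the buyers of a given plan lies on two adjacent edges of the type space. A rival mechanism's utility on those edges gives a lower bound on its utility elsewhere. The resulting bound on its revenue gain is minus an integral of orthant masses.

\paragraph{Contribution.}
Both directions of the original proof invoke the finite-menu characterization of \citet{DDT17}, henceforth DDT. That result is derived from their strong duality theorem, and both must be carried over to the model with advertisements. The original proof then uses two comparison theorems from \citet{MS02} and argues mechanism by mechanism, leaving the Ad-Tiered case as an outline.

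We use none of these results. Our tools are integration by parts, dominated convergence, Fubini's theorem and basic properties of convex functions. One sufficiency theorem covers all three mechanisms. The conditions themselves are Paramahamsa's. Our statements differ from the originals only in making three conventions explicit:
\begin{itemize}
\item the necessary bounds on $k$ and on the bundle price assume a density that is positive on the boundary;
\item the other necessary conditions assume that ties are broken so that no nonempty region has zero area;
\item sufficiency assumes that the bundle price leaves the lowest type no rent.
\end{itemize}
Section~\ref{sec:conv} gives a counterexample for each omission.

\subsection{Related Literature}

The closest work is \citet{P26}. We keep its two geometric observations: the exclusion region reduces to its bottom edge, and orthants are the critical sets in the other regions. A related reduction to rectangles appears in \citet[Lemma 2]{GK15}, where it feeds a max-flow argument. Lowering utility in the interior while holding boundary values fixed is an idea of \citet{MM88} and \citet{Pav11}.

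The requirement that each region have zero mass is the first-order condition for prices in \citet{MV06}. For uniform values, \citet[Lemma 5]{BC26} obtain it by differentiating under the integral sign. Lemma~\ref{lem:add} applies this kind of calculation to an option that need not be on the menu. It is an elementary case of the localization of optimality conditions to bunches, developed by \citet{RC98} and \citet{MRZ24}. Lifting a supporting plane is a familiar perturbation of convex functions, and we claim no priority for it.

Comparing a candidate with a rival region by region is also standard; see \citet{MV06}, \citet{K22} and \citet{AU25}. \citet{KM19} give a linear-programming proof of strong duality, whereas we have no dual program.

\medskip
Section~\ref{sec:model} sets out the model and the perturbation. Section~\ref{sec:results} states the general conditions and specializes them to the three mechanisms. Section~\ref{sec:disc} discusses conventions and scope, and Section~\ref{sec:concl} concludes. The Appendix completes the proofs.

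\section{The Screening Model}\label{sec:model}

Types lie in a rectangle $X=[\lo_1,\hi_1]\times[\lo_2,\hi_2]\subset\mathbb R_+\times\mathbb R_-$ of positive area, with lowest type $\lo=(\lo_1,\lo_2)$. Their density $f\ge0$ is continuous and differentiable with bounded derivatives. A mechanism assigns to type $x$ an allocation $q(x)\in[0,1]^2$ of the good and the advertisements, and a payment $t(x)\in\mathbb R$. Its utility function is $u(x)=x\cdot q(x)-t(x)$.

All mechanisms are required to be individually rational, $u\ge0$, and incentive compatible:
\[
u(y)\ge u(x)+q(x)\cdot(y-x)\qquad\text{for all }x,y\in X.
\]
Thus $u$ is convex and Lipschitz, $q=\nabla u$ almost everywhere, and
\begin{equation}\label{eq:mono}
u\text{ is nondecreasing in }x_i,\qquad u-x_i\text{ is nonincreasing in }x_i\qquad(i=1,2).
\end{equation}
A mechanism is \emph{optimal} if it maximizes $\operatorname{Rev}(u)=\int_X(t+kq_2)f\,dx$, where $k\ge0$ is constant.

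Put $v=(0,k)$. The \emph{transformed measure} $\mu$ consists of a unit atom at $\lo$, the area density $-\big(\nabla f\cdot(x+v)+3f\big)$, and the following densities along the edges:
\[
\begin{array}{cccc}
\text{left}&\text{right }(E)&\text{bottom }(B)&\text{top }(T)\\ \hline
-\lo_1f&\hi_1f&-(\lo_2+k)f&(\hi_2+k)f
\end{array}
\]
No edge density changes sign along its edge. We write ``$\mu\le0$ on $A$'' if every Borel subset of $A$ has nonpositive mass, and similarly for $\mu\ge0$.

Almost everywhere,
\[
(t+kq_2)f=\big((x+v)\cdot\nabla u-u\big)f=\operatorname{div}\big(uf\,(x+v)\big)-u\big(\nabla f\cdot(x+v)+3f\big).
\]
Integrating over $X$ gives the usual revenue formula
\begin{equation}\label{eq:rev}
\operatorname{Rev}(u)=\int_Xu\,d\mu-u(\lo).
\end{equation}
The case $u\equiv1$, which has revenue $-1$, shows that $\mu(X)=0$.

\subsection{Adding One Option}

We identify the option ``allocation $a$ at price $p$'' with the affine function $a\cdot x-p$. The utility function of a finite menu is the maximum of its options.

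\begin{lemma}\label{lem:add}
Let $u^*$ be the utility function of an optimal mechanism with a finite menu. Let $\ell$ and $h$ be affine, with $\ell\le u^*$ on $X$ and $\nabla(\ell+\varepsilon h)\in[0,1]^2$ for all small $\varepsilon>0$. Then
\[
\int_{\{u^*=\ell\}}h_+\,d\mu\le0,\qquad\text{where }h_+=\max\{h,0\}.
\]
\end{lemma}

\begin{proof}
Add the option $\ell+\varepsilon h$, so that utility becomes $u_\varepsilon=\max\{u^*,\ell+\varepsilon h\}$. Then raise every payment by $u_\varepsilon(\lo)$. The result is individually rational because $u_\varepsilon$ is nondecreasing. By \eqref{eq:rev} and $\mu(X)=0$, it earns $\int u_\varepsilon\,d\mu$. This is at most $\operatorname{Rev}(u^*)\le\int u^*d\mu$, so
\[
0\ \ge\ \int_X\frac{u_\varepsilon-u^*}{\varepsilon}\,d\mu=\int_X\Big(h-\frac{u^*-\ell}{\varepsilon}\Big)_+d\mu .
\]
The last integrand lies between $0$ and $h_+$, and tends to $h_+\mathbb I_{\{u^*=\ell\}}$ as $\varepsilon\downarrow0$. Dominated convergence finishes the proof.
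\end{proof}

\section{Results}\label{sec:results}

The following assumption is used only for sufficiency.

\begin{defn}
The density satisfies \emph{MM} (McAfee--McMillan) if $\nabla f\cdot(x+v)+3f\ge0$ on $X$.
\end{defn}

\subsection{Posted Prices in General}

\begin{defn}
A \emph{posted-price mechanism} offers the default $\ell_\Z=0$ and one or both of
\[
\ell_\W=x_1-p_g\quad\text{(the good alone)},\qquad \ell_\Y=x_1+x_2-p_{sb}\quad\text{(the bundle)},
\]
where $p_g\in[\lo_1,\hi_1]$. Each type takes a best option. The \emph{regions} $\Z,\W,\Y$ are the Borel sets of types taking each option. An option that is not offered has an empty region.
\end{defn}

The sets $\{u^*=\ell_R\}$ of positive area are closed and cover almost all of $X$, so they cover $X$. Ties can therefore always be reassigned, with no effect on revenue, so that every nonempty region has positive area.

\begin{prop}\label{prop:nec}
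If a posted-price mechanism is optimal and each nonempty region has positive area, then
\begin{itemize}
\item[\upshape(C1)] $\mu(\Z)=\mu(\W)=\mu(\Y)=0$;
\item[\upshape(C2)] $\mu(\Z\cap T)\le0$;
\item[\upshape(C3)] $\int_\Z(x_1-s)_+\,d\mu\le0$ for all $s\ge\lo_1$.
\end{itemize}
\end{prop}

\noindent\emph{Proof Sketch.} Apply Lemma~\ref{lem:add} to a small discount on an existing option, to advertisements alone, and to the good with probability $\varepsilon$ at price $\varepsilon s$. The full proof is in Appendix~\ref{app:nec}.

\medskip
For the converse, define the orthants
\[
O_\W(x)=[x_1,\hi_1]\times[\lo_2,x_2],\qquad O_\Y(x)=[x_1,\hi_1]\times[x_2,\hi_2].
\]

\begin{theorem}\label{thm:main}
Assume MM. A posted-price mechanism with $\lo\notin\Y$ is optimal if it satisfies {\upshape(C1)--(C3)} and
\begin{itemize}
\item[\upshape(C4)] $\mu\big(R\cap O_R(x)\big)\ge0$ for $R\in\{\W,\Y\}$ and all $x\in X$.
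\end{itemize}
\end{theorem}

\noindent\emph{Proof Sketch.} For a rival utility $u$, we show $\int_R(u-\ell_R)\,d\mu\le0$ in each region. On $\Z$, replace $u$ by its value on the bottom edge and use (C3). On $\W$ and $\Y$, replace $u-\ell_R$ by the larger of its values on two edges. The sublevel sets of this maximum are orthants, so (C4) applies. The full proof is in Appendix~\ref{app:suff}.

\medskip
\citet{P26} writes (C3) in terms of $M(z)=\mu(\Z\cap\{x_1\le z\})$. Suppose that the good alone is offered and that (C1) holds. Then $\Z\subseteq\{x_1\le p_g\}$, so (C3) is trivial for $s\ge p_g$. For smaller $s$, Fubini's theorem gives
\[
\int_\Z(x_1-s)_+\,d\mu=\int_s^{p_g}\mu(\Z\cap\{x_1>z\})\,dz=-\int_s^{p_g}M(z)\,dz .
\]
In this case (C3) is therefore equivalent to
\begin{itemize}
\item[(C3$'$)] $\int_s^{p_g}M(z)\,dz\ge0$ for all $s\in[\lo_1,p_g]$.
\end{itemize}
The next three subsections recover the three theorems of that paper and the necessary conditions that accompany them.

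\subsection{Good-Only Posted Price}

The bundle is not offered, $\Z=\{x_1\le p_g\}$ and $\W=X\setminus\Z$. When $p_g=\lo_1$ we also allow $\Z=\emptyset$.

\begin{prop}\label{prop:good}
An optimal Good-Only Posted Price satisfies {\upshape(C1)} and {\upshape(C3$'$)}, with $\Z=\emptyset$ if $p_g=\lo_1$. If $f>0$ on $\partial X$, then also $k\le|\hi_2|$.
\end{prop}

\begin{proof}
The price $\hi_1$ earns nothing and is not optimal, so Proposition~\ref{prop:nec} applies. If $k>|\hi_2|$, add the bundle at price $p_g-|\hi_2|-\varepsilon$, where $0<\varepsilon<k-|\hi_2|$. It earns more than $p_g$ from every type who takes it, and all types near $(\hi_1,\hi_2)$ take it. Revenue rises, a contradiction.
\end{proof}

\begin{theorem}
Assume MM and $k\le|\hi_2|$. A Good-Only Posted Price is optimal if it satisfies {\upshape(C1)}, {\upshape(C3$'$)}, and $\mu(O_\W(x))\ge0$ for all $x\in\W$.
\end{theorem}

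\begin{proof}
The density on $T$ is nonpositive, which gives (C2). Every nonempty set $\W\cap O_\W(x)$ is the union of an increasing sequence of orthants $O_\W(y)$ with $y\in\W$, which gives (C4). Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Single-Bundle Posted Price}

The good alone is not offered, $p_{sb}\ge0$, $\Z=\{x_1+x_2\le p_{sb}\}$ and $\Y=X\setminus\Z$.

\begin{prop}
An optimal Single-Bundle Posted Price satisfies {\upshape(C1)}. If $f>0$ on $\partial X$, then also
\begin{equation}\label{eq:sb}
k\ge|\lo_2|\qquad\text{and}\qquad p_{sb}\le\min\{\hi_1+\lo_2,\ \lo_1+\hi_2\}.
\end{equation}
\end{prop}

\begin{proof}
We use Lemma~\ref{lem:add} with $h=1$. Taking $\ell=0$ gives $\mu(\Z)\le0$, so $\Z\ne\{\lo\}$. Hence each nonempty region has positive area, and Proposition~\ref{prop:nec} gives (C1).

Taking $\ell=x_1-\hi_1$ gives $\mu(\Z\cap E)\le0$. The density on $E$ is positive, so $p_{sb}\le\hi_1+\lo_2$.

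If $k<|\lo_2|$, add the good alone at price $p_{sb}+|\lo_2|-\varepsilon$, where $0<\varepsilon<|\lo_2|-k$. It earns more than $p_{sb}+k$ from every type who takes it, and all types near $(\hi_1,\lo_2)$ take it. This contradicts optimality, so $k\ge|\lo_2|$.

The density on $T$ is therefore positive. Taking $\ell=x_2-\hi_2$ gives $\mu(\Z\cap T)\le0$, so $p_{sb}\le\lo_1+\hi_2$.
\end{proof}

\begin{theorem}\label{thm:sb}
Assume MM. A Single-Bundle Posted Price that leaves the lowest type no rent, that is, $p_{sb}\ge\lo_1+\lo_2$, is optimal if it satisfies {\upshape(C1)}, \eqref{eq:sb}, and $\mu(\Y\cap O_\Y(x))\ge0$ for all $x\in X$.
\end{theorem}

\begin{proof}
By \eqref{eq:sb}, the density on $B$ is nonpositive, and $\Z$ meets each of $T$ and $E$ in at most one point. With MM, this gives $\mu\le0$ on $\Z\setminus\{\lo\}$. Conditions (C2) and (C3) follow, since $(x_1-s)_+$ vanishes at $\lo$. As $\lo\in\Z$, Theorem~\ref{thm:main} applies.
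\end{proof}

\subsection{Ad-Tiered Posted Price}

Both plans are offered, with $p_g+\lo_2\le p_{sb}\le\min\{p_g,\lo_1+\hi_2\}$. The regions are
\[
\Z=\{x_1\le p_g,\ x_1+x_2\le p_{sb}\},\quad \W=\{x_1>p_g,\ x_2\le p_{sb}-p_g\},\quad \Y=X\setminus(\Z\cup\W).
\]

\begin{prop}
An optimal Ad-Tiered Posted Price satisfies {\upshape(C1)} and {\upshape(C3$'$)}. Here, if $p_g=\lo_1$ or $p_{sb}=p_g+\lo_2$, ties are first reassigned so that each nonempty region has positive area.
\end{prop}

\begin{proof}
At all other prices each nonempty region already has positive area. Apply Proposition~\ref{prop:nec}.
\end{proof}

\begin{theorem}
Assume MM. An Ad-Tiered Posted Price is optimal if it satisfies {\upshape(C1)}, {\upshape(C3$'$)} and {\upshape(C4)}.
\end{theorem}

\begin{proof}
The price bounds give $\lo\in\Z$ and leave at most one point in $\Z\cap T$. So (C2) holds and Theorem~\ref{thm:main} applies.
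\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Three Conventions}\label{sec:conv}

\paragraph{Ties and positivity.}
Let $X=[2,3]\times[-1,0]$ and $f(x)=g(x_2)$, with $x_2+k\le0$ wherever $g>0$. For each such $x_2$, any mechanism induces a mechanism $(q_1,\,t-x_2q_2)$ for the good alone, and $t+kq_2\le t-x_2q_2$. With one good and one buyer, a posted price is optimal \citep{My81}. Revenue is therefore at most $\max_{p\in[2,3]}p(3-p)=2$, and the Good-Only price $p_g=2$ is optimal.

If $k=0$ and $g\equiv1$, the set $\{x_1\le p_g\}$ has mass $1-2=-1$. So (C1) fails unless these ties are reassigned. If instead $k=1/2$ and $g$ is a smooth density vanishing on $[-1/2,0]$, then $k>|\hi_2|$. So the bound in Proposition~\ref{prop:good} needs a positivity assumption.

\paragraph{The lowest type.}
Let $f$ be uniform on $[3,4]\times[-1,0]$, let $k=2$, and offer only the bundle, at $p_{sb}=0$. Then $\Y=X$, and MM, (C1) and \eqref{eq:sb} hold. An upper-right orthant of width $\alpha$ and height $\beta$ has mass
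\[
4\beta+2\alpha-3\alpha\beta\ \ (\alpha,\beta<1),\qquad 2-2\beta\ \ (\alpha=1),\qquad 4-2\alpha\ \ (\alpha<\beta=1).
\]
All of these are nonnegative. Yet the price $2$ also sells to almost every type and earns more. Theorem~\ref{thm:sb} thus needs $u^*(\lo)=0$, a normalization that \citet{P26} adopts in setting up the model.

\subsection{Scope}

Proposition~\ref{prop:nec} and Theorem~\ref{thm:main} put no upper bound on $p_{sb}$. They therefore also cover the Ad-Tiered variant with $p_{sb}>\lo_1+\hi_2$, which \citet{P26} mentions without analysis. In that variant, (C2) holds whenever $k\le|\hi_2|$. We do not claim that (C4) is necessary, and we do not revisit the verification of the conditions for particular distributions.

\section{Conclusion}\label{sec:concl}

The near-characterization of the three posted-price mechanisms can be read off the revenue formula. The necessary conditions rule out profitable additions of a single option. Under MM, the orthant conditions then rule out all other mechanisms through one pointwise bound in each region.

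\begin{thebibliography}{99}
\bibitem[Augias and Uhe(2025)]{AU25} Augias, V. and L. Uhe (2025): ``The Economics of Convex Function Intervals,'' arXiv:2510.20907.
\bibitem[Basford and Condorelli(2026)]{BC26} Basford, J. and D. Condorelli (2026): ``The Optimality of the Straight-Jacket Auction,'' arXiv:2612.34781.
\bibitem[Daskalakis et al.(2017)]{DDT17} Daskalakis, C., A. Deckelbaum, and C. Tzamos (2017): ``Strong Duality for a Multiple-Good Monopolist,'' \emph{Econometrica}, 85, 735--767.
\bibitem[Giannakopoulos and Koutsoupias(2015)]{GK15} Giannakopoulos, Y. and E. Koutsoupias (2015): ``Selling Two Goods Optimally,'' arXiv:1510.03399.
\bibitem[Kleiner(2022)]{K22} Kleiner, A. (2022): ``Optimal Delegation in a Multidimensional World,'' arXiv:2208.11835.
\bibitem[Kleiner and Manelli(2019)]{KM19} Kleiner, A. and A. Manelli (2019): ``Strong Duality in Monopoly Pricing,'' \emph{Econometrica}, 87, 1391--1396.
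\bibitem[Manelli and Vincent(2006)]{MV06} Manelli, A. and D. Vincent (2006): ``Bundling as an Optimal Selling Mechanism for a Multiple-Good Monopolist,'' \emph{Journal of Economic Theory}, 127, 1--35.
\bibitem[McAfee and McMillan(1988)]{MM88} McAfee, R. P. and J. McMillan (1988): ``Multidimensional Incentive Compatibility and Mechanism Design,'' \emph{Journal of Economic Theory}, 46, 335--354.
\bibitem[McCann et al.(2024)]{MRZ24} McCann, R. J., C. Rankin, and K. S. Zhang (2024): ``The Monopolist's Free Boundary Problem in the Plane,'' arXiv:2412.15505.
\bibitem[M\"uller and Stoyan(2002)]{MS02} M\"uller, A. and D. Stoyan (2002): \emph{Comparison Methods for Stochastic Models and Risks}, Wiley.
\bibitem[Myerson(1981)]{My81} Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\bibitem[Paramahamsa(2026)]{P26} Paramahamsa, K. (2026): ``Screening with Advertisements,'' arXiv:2601.22404.
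\bibitem[Pavlov(2011)]{Pav11} Pavlov, G. (2011): ``A Property of Solutions to Linear Monopoly Problems,'' \emph{The B.E. Journal of Theoretical Economics}, 11(1), Article 4.
\bibitem[Rochet and Chon\'e(1998)]{RC98} Rochet, J.-C. and P. Chon\'e (1998): ``Ironing, Sweeping, and Multidimensional Screening,'' \emph{Econometrica}, 66, 783--826.
\end{thebibliography}

\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Let $R$ be a nonempty region, and put $C_R=\{u^*=\ell_R\}\supseteq R$. Each point of $C_R\setminus R$ lies on a line separating $R$ from another nonempty region. Both regions have positive area, so this line crosses the interior of $X$ and carries no mass except possibly the atom. Hence $\mu\ge0$ on $C_R\setminus R$.

Lemma~\ref{lem:add} with $(\ell,h)=(\ell_R,1)$ now gives $\mu(R)\le\mu(C_R)\le0$. The masses of the regions sum to $\mu(X)=0$, which proves (C1).

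If $\Z$ is empty, (C2) and (C3) are trivial. Otherwise, the choices $(\ell,h)=(x_2-\hi_2,1)$ and $(\ell,h)=(0,x_1-s)$ give
\[
\mu(\Z\cap T)\le\mu(C_\Z\cap T)\le0,\qquad \int_\Z(x_1-s)_+\,d\mu\le\int_{C_\Z}(x_1-s)_+\,d\mu\le0 .
\]
These are (C2) and (C3). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:suff}

Let $u^*$ be the utility function of the posted-price mechanism, and $u$ that of any mechanism. Since $\lo\notin\Y$ and $p_g\ge\lo_1$, we have $u^*(\lo)=0\le u(\lo)$. By \eqref{eq:rev},
\[
\operatorname{Rev}(u)-\operatorname{Rev}(u^*)\le\sum_R\int_R(u-\ell_R)\,d\mu,
\]
where the sum is over the nonempty regions. We show that each term is nonpositive.

\paragraph{Signs.}
We first check that
\begin{equation}\label{eq:signs}
\mu\le0\quad\text{on}\quad\Z\setminus B,\qquad\W\setminus(B\cup E),\qquad\Y\setminus(T\cup E).
\end{equation}
By MM and $\lo_1\ge0$, we have $\mu\le0$ outside $B\cup E\cup T$. This leaves the sets $\Z\cap T$, $\Z\cap E$, $\W\cap T$ and $\Y\cap B$. Each avoids the atom and lies in one edge, where the density has a constant sign. So it is enough that each has nonpositive total mass.

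For $\Z\cap T$ this is (C2). For $\Z\cap E$, divide (C3) by $\hi_1-s$ and let $s\uparrow\hi_1$. For the other two, take $x_1=\lo_1$ in (C4). Letting $x_2\uparrow\hi_2$ gives $\mu(\W\setminus T)\ge0$, and letting $x_2\downarrow\lo_2$ gives $\mu(\Y\setminus B)\ge0$. Now use (C1).

\paragraph{Sufficiency for $\Z$.}
The function $\phi(x_1)=u(x_1,\lo_2)$ is convex, nondecreasing and Lipschitz. Its right derivative is therefore the distribution function of a finite measure $\lambda\ge0$ on $[\lo_1,\hi_1)$, and
\[
\phi(x_1)=\phi(\lo_1)+\int(x_1-s)_+\,d\lambda(s).
\]
By \eqref{eq:mono}, $u(x)\ge\phi(x_1)$, with equality on $B$. So \eqref{eq:signs}, (C1) and (C3) give
\[
\int_\Z u\,d\mu\le\int_\Z\phi(x_1)\,d\mu=\int\Big(\int_\Z(x_1-s)_+\,d\mu\Big)d\lambda(s)\le0 .
\]

\paragraph{Sufficiency for $\W$ and $\Y$.}
Let $R$ be either region and put $w=u-\ell_R$ on $X$. Let $c$ be the corner $(\hi_1,\lo_2)$ if $R=\W$, and $(\hi_1,\hi_2)$ if $R=\Y$. By \eqref{eq:mono}, moving either coordinate toward $c$ does not increase $w$. Hence
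\[
w(x)\ \ge\ m(x):=\max\{w(x_1,c_2),\,w(c_1,x_2)\},
\]
with equality on the two edges through $c$. Off those edges, $\mu\le0$ on $R$ by \eqref{eq:signs}.

Each nonempty set $\{m\le s\}$ is a product of two closed intervals ending at $c_1$ and $c_2$, so it is an orthant $O_R(y)$. Choose a constant $K\ge\max|m|$, and write $m=K-\int_{-K}^K\mathbb I_{\{m\le s\}}\,ds$. Then
\[
\int_Rw\,d\mu\ \le\ \int_Rm\,d\mu=K\mu(R)-\int_{-K}^K\mu\big(R\cap\{m\le s\}\big)\,ds\ \le\ 0
\]
by (C1) and (C4). \qed

\end{document}
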